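\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Privacy from One Sign: A Short Proof for\\ Count Sketch on Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch discards information, so one may hope that it also hides information. Li, Liu, Sekar and Smith (2019) stated that Count Sketch with $t$ arrays of $k$ bins, applied to a Gaussian vector of length $n$, is differentially private with high probability, with an explicit parameter $\eps_*$. They also noted that their proof has issues. We show that the unrestricted statement is false: it fails for fixed inputs, and it fails for random inputs when $tk\ge(1+\eta)n$ for a fixed $\eta>0$. In the random-input model of the original argument, we prove it, with the same $\eps_*$ and an explicit failure probability, for $k\ge2$ and $tk=o(n)$. The proof rests on an inequality for $\cosh$ and on the fact that the trace of a projection equals its rank. A separate variance estimate extends the result to $tk\le(1-\eta)n$, so the threshold $tk\approx n$ is sharp.
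\end{abstract}

\section{Introduction}
Distributed learning calls for messages that are short and that reveal little about their senders. Li, Liu, Sekar and Smith~\cite{LLSS} proposed that Count Sketch~\cite{CCF} meets both needs. Their main theorem (Theorem~1 there) concerns a sketch with $t$ arrays of $k$ bins, and an input with $n$ independent $\mathcal N(0,\sigma^2)$ entries, each likely to be at most $\alpha$ in magnitude. It asserts $\eps_*$-differential privacy with high probability, where
\begin{equation}\label{eq:claim}
\eps_*=t\ln(1+\beta\theta),\qquad
\theta=\frac{\alpha^2k(k-1)}{\sigma^2(n-2)}\bigl(1+\ln(n-k)\bigr)\le\frac12-\frac1\beta,\qquad \beta>0 .
\end{equation}

The argument in~\cite{LLSS} writes the density of one array as a sum over all vectors of bin loads, estimates that sum combinatorially, and multiplies the result by $t$. A footnote there warns of issues with the proof, and two steps do fail. The counters are taken to be bounded by $\alpha$, although each has variance about $n\sigma^2/k$. The arrays are treated as independent, although they all sketch the same random vector.

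In this work, we treat the whole table as one linear map and study a single number $\tau$. Up to the factor $\sigma^2$, it is the variance of the best linear unbiased estimate of one coordinate from the table. One hidden sign makes the privacy loss of order $1/\tau$, and symmetry among the coordinates makes $\tau$ at least of order $n/(tk)$. No counting of bin loads, bound on the counters, or composition over arrays is needed.

\medskip\noindent{\bf Contributions.}
We give a short, self-contained proof of the bound~\eqref{eq:claim} for $k\ge 2$ and $tk=o(n)$ (\S\ref{sec:privacy} and Appendix~\ref{app:main}). We then extend it to $tk\le(1-\eta)n$ (\S\ref{sec:range}). We do not prove the statement exactly as printed in~\cite{LLSS}, because that statement is false. We show by counterexamples that the input must be random and that $t$ must be restricted (\S\ref{sec:false}).

\section{Related Work and Background}
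\textbf{Privacy of sketches.}
Some randomized summaries are private by themselves under suitable conditions, including the Johnson--Lindenstrauss transform~\cite{BBDS} and cardinality sketches~\cite{SST,DTT}. For Count Sketch, Zhao et al.~\cite{Zhao} record the acknowledged issue in~\cite{LLSS}. They, and independently Pagh and Thorup~\cite{PT}, obtain worst-case privacy by adding Gaussian noise. We know of no earlier correct proof of the noiseless bound~\eqref{eq:claim}.

\paragraph{Privacy from random data.}
The model implicit in the proof in~\cite{LLSS} is essentially the noiseless privacy of Bhaskar et al.~\cite{Bhaskar}. They study linear queries on Gaussian data, and the idea that the other entries act as noise for the protected one is already in their work. We also use two standard devices, and prove both where they are needed: an integral formula for $\delta$ in terms of the privacy loss (see~\cite{CKS}), and the passage from $(\eps,\delta)$ bounds to pointwise bounds (see~\cite{KS}).

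\paragraph{Leverage scores.}
Our $\tau$ is the reciprocal of a leave-one-out leverage score. Its relation to the ordinary leverage score is classical. Bounding an expected leverage score by exchangeability is also known; see Cohen et al.~\cite[Theorem~1]{Cohen} and Mourtada~\cite[\S2.2]{Mourtada}. Leverage scores have been used to analyze the privacy of Gaussian random projections~\cite{NDIS}. Here we apply the exchangeability argument to disjoint groups of columns and combine it with the sign symmetry of Count Sketch.

\section{Privacy of Count Sketch}\label{sec:privacy}
We first fix the mechanism and the meaning of ``with high probability'', and then state the main theorem.

\subsection{Preliminaries}
In array $j\le t$, Count Sketch adds $\mathrm{sign}_j(i)\,d_i$ to bin $h_j(i)\in[k]$ for every entry $d_i$ of the input $D\in\R^n$. The table is therefore $\M(D)=AD$ for a random $tk\times n$ matrix $A$. As in the proof in~\cite{LLSS}, the hash functions are fully random, independent of $D$, and not part of the output. (Pairwise independent hashing is treated in \S\ref{sec:range}.) The columns of $A$ are then independent. Each is uniform among the vectors with exactly one nonzero entry, equal to $\pm1$, in each array. A column $a$ satisfies $\|a\|^2=t$ and $\E[aa^\top]=I/k$.

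Suppose that $D$ has independent random entries. Fix a coordinate, and let $P_c$ be the law of $\M(D)$ when that coordinate is set to $c$.

\begin{definition}[Privacy with high probability]\label{def:priv}
$\M$ is \emph{$\eps$-private with probability at least $1-\delta$} if, for every coordinate and all $c,d\in[-\alpha,\alpha]$,
\[
P_c\bigl(dP_c/dP_d>e^{\eps}\bigr)\le\delta ,
\]
where the likelihood ratio is $+\infty$ on the singular part of $P_c$. It is \emph{$(\eps,\delta)$-private} if instead $P_c(E)\le e^\eps P_d(E)+\delta$ for all measurable $E$.
\end{definition}

The ratio $dP_c/dP_d$ is the quantity that Appendix~A of~\cite{LLSS} sets out to bound. The first property implies the second, and our theorems establish the first.

\subsection{Privacy Analysis}
\begin{assumption}[Gaussian input]\label{ass}
The entries other than the protected one are independent $\mathcal N(0,\sigma^2)$ variables.
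\end{assumption}

As in the computation in~\cite{LLSS}, these Gaussians are not truncated. We use the bound $\alpha>0$ only for the two values $c,d$ being compared. In asymptotic statements we take $\alpha\ge\sigma$, since an entry is meant to lie in $[-\alpha,\alpha]$ with large probability.

Relabel the coordinates so that the protected one is last, write $A=[B\mid a]$, and put
\[
\tau=\tau(B,a)=\min\bigl\{\|B^\top y\|^2:\langle a,y\rangle=1\bigr\},\qquad
\kappa=\frac{\sigma^2}{\alpha^2},\qquad
r=\Bigl\lfloor\frac{n-1}{3tk}\Bigr\rfloor .
\]
The minimum is attained, since this is a least-squares problem. If $\langle a,y\rangle=1$, then $\langle y,AD\rangle$ estimates the protected entry without bias and with variance $\sigma^2\|B^\top y\|^2$. The next lemma says that, with high probability, all such estimates are poor.

\begin{lemma}[Estimation variance of Count Sketch]\label{lem:tau}
For all $s\ge0$, $\ \E e^{-s\tau}\le e^{-r}+e^{-rs}$.
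\end{lemma}

\begin{theorem}[Privacy of Count Sketch]\label{thm:main}
Under Assumption~\ref{ass}, for every $\eps>0$, $\M$ is $\eps$-private with probability at least
\begin{equation}\label{eq:general}
1-(1+\kappa r)e^{1-r}-e^{1-\kappa r\eps/2}.
\end{equation}
In particular, if $2\le k<n$ and \eqref{eq:claim} holds, then $\M$ is $\eps_*$-private with probability at least
\begin{equation}\label{eq:special}
1-(1+\kappa r)e^{1-r}-e\,(n-k)^{-(k-1)/6}.
\end{equation}
For $\alpha\ge\sigma$, this tends to $1$ whenever $tk=o(n)$.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof, including that of Lemma~\ref{lem:tau}. In outline, $a=Bu$ for a vector $u$ of squared length $1/\tau$, so the protected entry acts as a small shift of the other entries. The sign of this shift is random. The likelihood ratio against the unshifted Gaussian is therefore a multiple of a hyperbolic cosine, and its logarithm is of second order in the shift. As for Lemma~\ref{lem:tau}, each group of $3tk$ columns contributes independently to $\tau$, and a trace computation shows that a contribution is unlikely to be small.

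The bound~\eqref{eq:general} gives more than~\eqref{eq:claim}. For $r\ge1$, its last term is at most $\delta$ once
\[
\eps\ge\frac{12\,\alpha^2\,tk\,(1+\ln(1/\delta))}{\sigma^2(n-1)},
\]
which is linear in $k$, whereas $\theta$ is quadratic in $k$.

\section{Scope of the Guarantee}
We now determine how far Theorem~\ref{thm:main} extends. Its proof uses nothing from this section.

\subsection{Larger Tables and Weaker Hashing}\label{sec:range}
\begin{theorem}[Extensions]\label{thm:ext}
Suppose that Assumption~\ref{ass} and \eqref{eq:claim} hold, with $2\le k<n$ and $\alpha\ge\sigma$. In each of the following cases, $\M$ is $\eps_*$-private with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] We have $tk\le(1-\eta)n$ for a fixed $\eta\in(0,1)$.
\item[(b)] The number $t$ is fixed, and full randomness is weakened as follows: the $2t$ hash functions are mutually independent, each has uniform and pairwise independent values, and each $\mathrm{sign}_j$ has the same law as $-\mathrm{sign}_j$.
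\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ext}. One extra random bit per array enforces the symmetry required in (b).

\subsection{Counterexamples to the Unrestricted Statement}\label{sec:false}
\begin{theorem}[Necessity of the restrictions]\label{thm:false}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] For almost every fixed value $g$ of the other entries, the laws of $\M(g,\alpha)$ and $\M(g,0)$ have disjoint supports.
\item[(b)] If $\M$ is $(\eps,\delta)$-private for some finite $\eps$, then
\[
\delta\ge\max\Bigl\{1-\frac{n-1}{tk},\ \Bigl(1-\frac1k\Bigr)^{n-1}\Bigr\}.
\]
\item[(c)] If $t=k=1$, so that $\eps_*=0$, then $\M$ is not $\eps_*$-private with any probability above $1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:false}. Part (a) rules out ordinary differential privacy, even for typical Gaussian inputs. Part (b) refutes the claim for random inputs when $tk\ge(1+\eta)n$, a case that~\eqref{eq:claim} allows because it does not constrain $t$. For example, $k=2$, $\alpha=2\sigma$, $\beta=4$ and $n\ge1000$ satisfy~\eqref{eq:claim}, yet for $t=n^2$ the failure probability exceeds $1-1/(2n)$. For $t=1$, part (b) also shows that a failure probability of $e^{-O(r+1)}$ is unavoidable when $k\ge2$.

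\section{Conclusion}
On Gaussian inputs, Count Sketch with $k\ge2$ has the privacy parameter proposed in~\cite{LLSS} when $tk\le(1-\eta)n$, and does not have it when $tk\ge(1+\eta)n$. We leave open the window $tk=(1+o(1))n$, and pairwise independent hashing beyond Theorem~\ref{thm:ext}(b). The guarantee covers one coordinate in one release, against an observer who knows neither the other entries nor the hash functions. It does not establish local differential privacy for the learning framework of~\cite{LLSS}.

\appendix
\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
{\bf Notations.} Rescale so that $\sigma=1$ and $\alpha^2=1/\kappa$. Then $P_c$ is the law of $Bg+ca$, where $g$ is a standard Gaussian vector in $\R^{n-1}$, with density $\varphi$. We write $\Lambda=1+\ln(n-k)$, and $\mathbf e$ for the last standard basis vector of the space in use.

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
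Let $C$ consist of $m$ specified columns of $B$. Let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto the row space of $[C\mid a]$, and let $\ell=\|\Pi\mathbf e\|^2$ be its last diagonal entry. If $\langle a,y\rangle=1$, then $z=(C^\top y,1)$ lies in the row space, so
\[
1=\langle\Pi\mathbf e,z\rangle^2\le\ell\,\bigl(1+\|C^\top y\|^2\bigr).
\]
The $m+1$ columns are exchangeable, so the diagonal entries of $\Pi$ have equal means. Their sum is $\tr\Pi\le tk$. Hence
\begin{equation}\label{eq:lev}
\tau(C,a)\ge\frac1\ell-1\ge\ln\frac1\ell,\qquad \E\ell\le\frac{tk}{m+1}.
\end{equation}
For $m=3tk$ this gives $\E e^{-\tau(C,a)}\le1/e$.

The same bound holds conditionally on $a$. Indeed, a signed permutation of the bins within each array carries any value of $a$ to any other. Applied to all columns, it preserves both $\tau(C,a)$ and the law of $C$.

Now take $r$ disjoint groups $C_1,\dots,C_r$ of $3tk$ columns of $B$. Since $\|B^\top y\|^2\ge\sum_j\|C_j^\top y\|^2$, we have $\tau\ge\sum_j\tau(C_j,a)$. The summands are independent given $a$, so $\E e^{-\tau}\le e^{-r}$. This settles $s\ge1$. For $s\le1$, Jensen's inequality gives $\E e^{-s\tau}\le e^{-rs}$.
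\end{proof}

The next lemma turns such an estimate into privacy. The only distributional property of $A$ that it uses is that $A$ and $-A$ have the same law.

\begin{lemma}\label{lem:priv}
Let $p,\rho\ge0$, and suppose that $\E e^{-s\tau}\le p+e^{-\rho s}$ for all $s\ge0$ and every choice of protected coordinate. Then, for every $\eps>0$, $\M$ is $\eps$-private with probability at least
\[
1-(1+2/\eps)\,e\,p-e^{1-\kappa\rho\eps/2}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be an independent uniform sign. Replacing $A$ by $\xi A$ and $g$ by $\xi g$ shows that $P_c$ is the law of $Bg+\xi ca$.

Condition on $A$, and suppose that $\tau>0$. A minimizer $y$ in the definition of $\tau$ satisfies the Lagrange condition $BB^\top y=\tau a$, where the multiplier is found by pairing with $y$. Thus $u=B^\top y/\tau$ satisfies $Bu=a$ and $\|u\|^2=1/\tau$. The output is $Bv_c$, where $v_c=g+\xi cu$ has density
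\[
f_c(v)=\varphi(v)\,e^{-c^2/(2\tau)}\cosh\bigl(c\langle u,v\rangle\bigr).
\]
We have $c\langle u,v_c\rangle=cG/\sqrt\tau+\xi c^2/\tau$, where $G=\sqrt\tau\langle u,g\rangle$ is standard normal. The inequalities $1\le\cosh(x+x')\le e^{|x'|}\cosh x\le e^{|x'|+x^2/2}$ give
\[
\ln\frac{f_c(v_c)}{f_d(v_c)}\le\frac{d^2-c^2}{2\tau}+\frac{c^2}{\tau}+\frac{c^2G^2}{2\tau}\le\frac{1+G^2/2}{\kappa\tau}=:W .
\]
Since $\Pr(G^2/2>x)\le e^{-x}$ for all real $x$, we have $\Pr(W>w)\le e^{1-\kappa\tau w}$. So for every measurable $E$ and every $\gamma\ge0$,
\begin{align*}
\Pr(Bv_c\in E)-e^\gamma\Pr(Bv_d\in E)
&=\E\Bigl[\mathbf 1_{\{Bv_c\in E\}}\Bigl(1-e^\gamma\frac{f_d(v_c)}{f_c(v_c)}\Bigr)\Bigr]
\le\E\bigl(1-e^{\gamma-W}\bigr)_+\\
&=\int_\gamma^\infty e^{\gamma-w}\Pr(W>w)\,dw
\le\int_\gamma^\infty e^{\gamma-w}e^{1-\kappa\tau w}\,dw .
\end{align*}
If $\tau=0$, the last integral equals $e$, so it trivially bounds the corresponding difference of output probabilities. Averaging over $A$ yields
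\begin{equation}\label{eq:ed}
P_c(E)-e^\gamma P_d(E)\le e\,p+\frac{e^{1-\kappa\rho\gamma}}{1+\kappa\rho}.
\end{equation}

Take $\gamma=\eps/2$ and $E=\{dP_c/dP_d>e^\eps\}$. The left side of~\eqref{eq:ed} is then at least
\[
(1-e^{-\eps/2})P_c(E)\ge\frac{P_c(E)}{1+2/\eps}.
\]
If $2/\eps\le\kappa\rho$, the claim follows. Otherwise $e^{1-\kappa\rho\eps/2}>1$ and the claim is vacuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tau}, Lemma~\ref{lem:priv} applies with $p=e^{-r}$ and $\rho=r$. This gives~\eqref{eq:general} when $2/\eps\le\kappa r$, and otherwise~\eqref{eq:general} is vacuous.

Condition~\eqref{eq:claim} says that $\beta(1-2\theta)\ge2$, so $1+\beta\theta\ge1/(1-2\theta)\ge e^{2\theta}$. Therefore
\begin{equation}\label{eq:eps}
\kappa\eps_*\ge2\kappa t\theta=\frac{2tk(k-1)\Lambda}{n-2}.
\end{equation}
If $r\ge1$, then $n-2\le6tkr$, so $\kappa r\eps_*/2\ge(k-1)\Lambda/6$ and \eqref{eq:special} follows. If $r=0$, then \eqref{eq:special} is vacuous.
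\end{proof}

\section{Proof for Theorem~\ref{thm:ext}}\label{app:ext}
For part (a) we replace Lemma~\ref{lem:tau} by a variance estimate. We use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM}: if $Z$ is a square-integrable function of independent $X_1,\dots,X_t$, and each $Z_j$ is a square-integrable function of the variables other than $X_j$, then $\operatorname{Var}Z\le\sum_j\E(Z-Z_j)^2$.

\begin{lemma}\label{lem:var}
If $tk\le(1-\eta)n$ with $\eta\in(0,1)$, then $\Pr(\tau<\eta/2)\le80k^2/(\eta^4n)$.
\end{lemma}

\begin{proof}
Take $C=B$ in~\eqref{eq:lev}. Then $\tau\ge1-\ell$ and $\E\ell\le1-\eta$. By Chebyshev's inequality, it suffices to prove $\operatorname{Var}\ell\le20k^2/(\eta^2n)$.

Let $S$ be the $k\times n$ matrix of the last array. Let $Q$ be the orthogonal projection onto the common kernel of the other arrays, and put $q=\tr Q\ge\eta n$. The row space of $A$ is the orthogonal sum of the row space of the other arrays and the row space of $SQ$. Let $R$ be the orthogonal projection onto the latter. Deleting the last array then lowers $\ell$ by $R_{nn}$. The arrays' matrices are independent and identically distributed, so Efron--Stein gives $\operatorname{Var}\ell\le t\,\E R_{nn}^2$.

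Condition on $Q$. The columns $z_1,\dots,z_n$ of $S$ are independent uniform signed basis vectors of $\R^k$. With $w=Q\mathbf e$,
\begin{align*}
SQS^\top-\frac qkI&=\sum_iQ_{ii}\Bigl(z_iz_i^\top-\frac Ik\Bigr)+\sum_{i<j}Q_{ij}\bigl(z_iz_j^\top+z_jz_i^\top\bigr),\\
\|Sw\|^2&=\|w\|^2+2\sum_{i<j}w_iw_j\langle z_i,z_j\rangle .
\end{align*}
In each line the terms on the right are orthogonal in $L^2$, by independence and sign symmetry. Hence
\[
\E\Bigl\|SQS^\top-\frac qkI\Bigr\|_F^2\le2\|Q\|_F^2=2q,\qquad \E\|Sw\|^4\le3\|w\|^4\le3 .
\]
By Markov's inequality, the event $\mathcal F=\{\lambda_{\min}(SQS^\top)<q/(2k)\}$ has conditional probability at most $8k^2/q\le8k^2/(\eta n)$.

Now remove the conditioning. The event $\mathcal F$ is invariant under permutations of the columns of $A$, and $\tr R\le k$. So exchangeability gives
\[
\E[R_{nn}^2\mathbf 1_{\mathcal F}]\le\E[R_{nn}\mathbf 1_{\mathcal F}]=\frac1n\E[\mathbf 1_{\mathcal F}\tr R]\le\frac{8k^3}{\eta n^2}.
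\]
Outside $\mathcal F$ we have $R=QS^\top(SQS^\top)^{-1}SQ$, so $R_{nn}\le(2k/q)\|Sw\|^2$. This case contributes at most $12k^2/(\eta n)^2$ to $\E R_{nn}^2$. Adding the two contributions and multiplying by $t\le n/k$ proves the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Since $\kappa\le1$ and $k\ge2$, condition~\eqref{eq:claim} gives $k^2\Lambda\le2k(k-1)\Lambda\le n$. In particular $k\le\sqrt n$. For large $n$ it follows that $\Lambda\ge\ln n$ and $k^2\le n/\ln n$. Note also that $\Pr(\tau<\rho)\le p$ implies the hypothesis of Lemma~\ref{lem:priv}.

(a) If $tk\le n/\sqrt{\ln n}$, apply Theorem~\ref{thm:main}. Otherwise \eqref{eq:eps} gives $\eps_*\ge\kappa\eps_*\ge2\sqrt{\ln n}\ge2$. By Lemma~\ref{lem:var}, Lemma~\ref{lem:priv} applies with $\rho=\eta/2$ and $p=80/(\eta^4\ln n)$. The failure probability is at most
\[
\frac{160e}{\eta^4\ln n}+e^{1-(\eta/2)\sqrt{\ln n}}=o(1).
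\]

(b) The matrices $A$ and $-A$ still have the same law. Each column has the same law as before, and the columns are pairwise independent. Hence
\[
\E\Bigl\|BB^\top-\frac{n-1}kI\Bigr\|_F^2=(n-1)\,\E\Bigl\|aa^\top-\frac Ik\Bigr\|_F^2\le(n-1)t^2 .
\]
So $\lambda_{\min}(BB^\top)\ge(n-1)/(2k)$, except with probability at most $p=4t^2k^2/(n-1)$. Since $\langle a,y\rangle=1$ forces $\|y\|^2\ge1/t$, this eigenvalue bound implies $\tau\ge\rho:=(n-1)/(2tk)$. We have $p=O(t^2/\ln n)$. By~\eqref{eq:eps}, $p/\eps_*\le4t/\Lambda$ and $\kappa\rho\eps_*\ge(k-1)\Lambda$. The failure probability in Lemma~\ref{lem:priv} is therefore $o(1)$.
\end{proof}

\section{Proof for Theorem~\ref{thm:false}}\label{app:false}
\begin{proof}
(a) Suppose that the two supports share a table. Summing its first array gives $\langle z,g\rangle=\alpha$ for some $z\in\{0,\pm2\}^{n-1}$. Each of these finitely many equations holds with probability zero.

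(b) Write $\col B$ for the column space of $B$. Let $E$ be the union of the affine spaces $\alpha a+\col B$ over the finitely many sketch matrices $[B\mid a]$ with $a\notin\col B$. None of these spaces contains the origin, so each has measure zero under every centered Gaussian law, degenerate or not. Since $P_0$ is a mixture of such laws, $P_0(E)=0$. Therefore
\[
\delta\ge P_\alpha(E)\ge\Pr(a\notin\col B).
\]
Let $\Pi_B$ be the orthogonal projection onto $\col B$. As $a$ is independent of $B$,
\[
t\Pr(a\in\col B)\le\E\|\Pi_Ba\|^2=\frac{\E\tr\Pi_B}{k}\le\frac{n-1}{k}.
\]
This is the first bound. For the second, $a\notin\col B$ whenever the protected coordinate is alone in its bin of the first array. That event has probability $(1-1/k)^{n-1}$.

(c) Put $V=(n-1)\sigma^2$. Then $(dP_\alpha/dP_0)(x)=e^{-\alpha^2/(2V)}\cosh(\alpha x/V)$, which equals $1$ at only two points. Let $E$ be the set where it exceeds $1$. The failure probabilities for $(c,d)=(\alpha,0)$ and $(c,d)=(0,\alpha)$ sum to
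\[
P_\alpha(E)+P_0(E^c)\ge P_0(E)+P_0(E^c)=1,
\]
so one of them is at least $1/2$.
\end{proof}

\end{document}
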